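# A Safeguarded Riemannian Linearized Proximal Algorithm that Solves the Nonnegative Inverse Eigenvalue Problem Almost Surely from Every Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract** The globalized Riemannian linearized proximal algorithm for the nonnegative inverse eigenvalue problem (NIEP) is known to converge if its iterates have a cluster point, this point is a solution, and the Robinson constraint qualification holds there. We first show that the last hypothesis is not needed for convergence. To remove the other two, we replace the real Schur form by the complex one. We prove that, for every realizable spectrum, all strict sublevel sets of the residual are then connected, and that an arbitrarily small smoothing leaves only strict saddles as critical points. This leads to two safeguards. With a deterministic one, the iterates either tend to infinity or converge to a solution. If a local random search is added, they converge to a solution with probability one from every initial point. For exponents $1<p<2$ the final rate is $2/p$ for generic spectra, and also for generic spectra of trace zero, where the Robinson condition fails at every solution. No bound on the running time is claimed.

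**Keywords** Inverse eigenvalue problem · Linearized proximal algorithm · Riemannian manifold · Connected sublevel sets · Strict saddle

**Mathematics Subject Classification (2020)** Primary, 65F18, 65K05 · Secondary, 15A29, 90C26

## 1 Introduction

A list $(\lambda_1,\dots,\lambda_n)\in\mathbb C^n$, $n\ge2$, is called realizable if it is the spectrum of some matrix in $\mathbb R^{n\times n}_+$. We consider the constructive form of the nonnegative inverse eigenvalue problem (NIEP):

$$\text{given a realizable list, compute a matrix in }\mathbb R_+^{n\times n}\text{ with this spectrum.}\tag{1.1}$$

Orsi [12] treated (1.1) by alternating projections. Zhao, Bai and Jin [18] used the *real model*

$$M=\mathcal O(n)\times\mathcal V_{\mathbb R},\qquad F(U,V)=U(\Lambda_{\mathbb R}+V)U^T.\tag{1.2}$$

Here $\Lambda_{\mathbb R}$ is a real normal block diagonal matrix with the given spectrum, having one $2\times2$ block for each nonreal conjugate pair, and $\mathcal V_{\mathbb R}$ is the space of real strictly block upper triangular matrices. Their Newton-CG method converges quadratically under a surjectivity assumption at a cluster point. Kum, Li, Wang, Yao and Zhu [9] studied

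$$\min_{x\in M}\ \frac1p\,r(x)^p,\qquad r(x):=\mathrm d(F(x),\mathbb R^{n\times n}_+),\tag{1.3}$$

by a Riemannian linearized proximal algorithm (R-LPA) and its line-search version (R-GLPA). For $1<p<2$, their main global result [9, Theorem 4] gives convergence at the rate $2/p$ under three hypotheses:

- **(H1)** the iterates have a cluster point $\bar x$;
- **(H2)** $F(\bar x)$ is nonnegative;
- **(H3)** the Robinson condition $0\in\operatorname{int}\{F(\bar x)+\operatorname{im}\mathrm DF(\bar x)-\mathbb R_+^{n\times n}\}$ holds.

Their local result [9, Theorem 3] assumes (H2) and (H3). Hu, Li, Wang, Yang and Zhu [8] obtain higher rates with adaptive stepsizes, again under a regularity condition.

These hypotheses are restrictive. The manifold is not compact, so (H1) is not automatic. Hypothesis (H2) fails for an open set of initial points already for the spectrum $(2,-1)$, as we show in Section 5. Hypothesis (H3) fails at every solution when $\sum\lambda_i=0$. Moreover, Steidl and Winkler [15] observed that (1.2) can miss solutions when there are nonreal eigenvalues.

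We therefore also use the *unitary model*

$$M=\mathcal U(n)\times\mathcal V,\qquad F(U,V)=U(\Lambda+V)U^*,\tag{1.4}$$

where $\mathcal U(n)$ is the unitary group, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and $\mathcal V$ is the space of complex strictly upper triangular matrices. We remove the three hypotheses in turn.

- For the unchanged algorithms of [9], in either model, convergence does not need (H3). The rate $2/p$ needs only an error bound, which is weaker than (H3) (Theorem 3).
- In the model (1.4), a deterministic smoothing phase removes (H2) as well (Theorem 4(i)).
- Adding a random walk removes (H1) too. The algorithm then converges to a solution with probability one, for every realizable spectrum and every initial point (Theorem 4(ii)). The walk takes arbitrarily short steps and never exceeds the current residual by more than an arbitrarily small fraction.

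The safeguards are used only finitely often on a run that converges to a solution. For $p<2$ and generic spectra, with or without the constraint $\sum\lambda_i=0$, the rate remains $2/p$.

Theorem 4 rests on two properties of (1.4) that, to our knowledge, are new. Every set $\{r<\alpha\}$ is connected (Proposition 1), and every critical point of a smoothed residual is a strict saddle (Proposition 2). Connected sublevel sets and the absence of spurious valleys have been studied for neural networks [7, 11, 17]. The mechanism here is different: a complex diagonal similarity sends a nonnegative matrix to a matrix unitarily similar to a nonnegative one, and such similarities have as many parameters as there are spectral constraints besides the trace.

The local analysis adapts known ideas. Pauwels [13] proved that bounded sequences of a Euclidean composite Gauss–Newton method converge to critical points when the data are definable. We use the nearby almost stationary point of Drusvyatskiy, Ioffe and Lewis [5] and the summation argument of Attouch, Bolte and Svaiter [1].

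Section 2 fixes notation. Section 3 analyzes the algorithms of [9] without regularity assumptions. Section 4 treats the NIEP and contains the main theorems. Section 5 gives the example, and Section 6 concludes.

## 2 Notation and Preliminary Results

In Sections 2 and 3, $M$ is a complete real-analytic Riemannian manifold with a smooth retraction $R$. The map $F$ from $M$ to a Euclidean space is real-analytic, and $C$ is a nonempty convex polyhedron in that space. Throughout the paper, $1<p\le2$ and $0<\underline v\le\overline v<\infty$. Put

$$h:=\tfrac1p\mathrm d^p(\cdot,C),\qquad f:=h\circ F,\qquad r:=\mathrm d(F(\cdot),C),\qquad S:=r^{-1}(0).$$

Points of $S$ are called solutions. The *error bound* holds at $x^*\in S$ if $\mathrm d(x,S)\le Kr(x)$ for all $x$ near $x^*$. The letter $K$ denotes positive constants that may change from line to line, and $\mathbf B(x,\delta)$ is an open ball. Convergence *at the rate* $2/p$ means that $\mathrm d(x_{k+1},x^*)\le K\mathrm d(x_k,x^*)^{2/p}$ for large $k$.

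For $w\in T_xM$ and $v\in[\underline v,\overline v]$, let

$$m_x(w):=h(F(x)+\mathrm DF(x)w),\qquad h_{x,v}(w):=m_x(w)+\frac{\|w\|^2}{2v}.$$

By strong convexity, $h_{x,v}$ has a unique minimizer $d=d(x,v)$, and

$$\frac{\|d\|^2}{2\overline v}\le f(x)-h_{x,v}(d)\le f(x).\tag{2.1}$$

The function $h$ is convex and $C^1$, with $\|\nabla h\|=\mathrm d^{p-1}(\cdot,C)$. Since $F(R_xw)=F(x)+\mathrm DF(x)w+O(\|w\|^2)$, on each compact subset of $TM$ we have

$$|f(R_xw)-m_x(w)|\le K\|w\|^2.\tag{2.2}$$

If $\bar x\in S$, the constant in (2.2) is arbitrarily small on a small enough neighborhood of $(\bar x,0)$, because $\nabla h(F(\bar x))=0$.

The Łojasiewicz inequality [2, Theorem 3.1] states that a $C^1$ subanalytic function $g$ satisfies $|g-g(\bar x)|^{\theta_0}\le K\|\nabla g\|$ near a critical point $\bar x$, for some $\theta_0\in[0,1)$. Apply it to $r^2$ in an analytic chart at $\bar x\in S$. The chain rule gives $\theta\in[\frac12,1)$ with

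$$f^\theta\le K\|\operatorname{grad}f\|\quad\text{near }\bar x.\tag{2.3}$$

**Lemma 1** *Let $\bar x\in S$, let $\theta$ be as in (2.3), and put $q:=\max\{1,p\theta\}<2$. For all $x$ near $\bar x$ and all $v\in[\underline v,\overline v]$, the step $d=d(x,v)$ and the point $x^+=R_xd$ satisfy*

$$\text{(i) } f(x^+)\le h_{x,v}(d),\qquad \text{(ii) } f(x^+)^\theta\le K\|d\|,\qquad \text{(iii) } r(x)^q\le K\|d\|.$$

*Proof* Choose $\rho\in(0,1)$ such that, whenever $x\in\mathbf B(\bar x,\rho)$ and $\|w\|\le\rho$, inequality (2.2) holds with the constant $1/(4\overline v)$, inequality (2.3) holds at $R_xw$, and $\|\mathrm DR_x(w)^{-1}\|\le2$. By (2.1), $\|d\|<\rho/2$ for $x$ near $\bar x$. This gives (i).

Let $w$ minimize $f(R_xw)+\|w\|^2/v$ over $\|w\|\le\rho$. Comparison with $d$ yields

$$m_x(w)+\frac3{4v}\|w\|^2\le m_x(d)+\frac5{4v}\|d\|^2 .$$

Adding $h_{x,v}(d)\le h_{x,v}(w)$, we obtain $\|w\|^2\le3\|d\|^2<\rho^2$. Thus $w$ is an interior minimizer, and $\|\operatorname{grad}f(R_xw)\|\le4\|w\|/v$. By (i), (2.2) and (2.3),

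$$f(x^+)\le h_{x,v}(w)\le f(R_xw)+\|w\|^2/v\le K(\|d\|^{1/\theta}+\|d\|^2),$$

which proves (ii). Finally, $r(x)\le r(x^+)+K\|d\|\le K(\|d\|^{1/(p\theta)}+\|d\|)$, which proves (iii). ∎

## 3 Riemannian Linearized Proximal Algorithms without Regularity

We recall the algorithms of [9].

**Algorithm 1 (R-GLPA)** *Given $x_0\in M$ and $\sigma,\gamma\in(0,1)$, repeat for $k=0,1,\dots$*

Step 1. *Choose $v_k\in[\underline v,\overline v]$ and compute $d_k=d(x_k,v_k)$.*

Step 2. *Put $x_{k+1}=R_{x_k}(t_kd_k)$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with*

$$f(R_{x_k}(td_k))\le f(x_k)-\sigma t\,\big(f(x_k)-h_{x_k,v_k}(d_k)\big).$$

The R-LPA takes $t_k=1$ instead. Any sequence that stops is regarded as constant from then on.

### 3.1 Local Convergence

**Theorem 1** *Let $\bar x\in S$ and $\delta,\kappa>0$. For all $x_0$ in some neighborhood of $\bar x$ and any choice of the $v_k$, the R-LPA and the R-GLPA generate the same sequence. It stays in $\mathbf B(\bar x,\delta)$, satisfies*

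$$\|d_k\|\ge\kappa\,r(x_k)^2\tag{3.1}$$

*for all $k$, and converges to some $x^*\in S$. If $p<2$ and the error bound holds at $x^*$, it converges at the rate $2/p$.*

*Proof* Decrease $\delta$ so that Lemma 1 holds on $\mathbf B(\bar x,\delta)$ and its part (iii) implies (3.1) there. This is possible because $q<2$. By Lemma 1(i) and (2.1), the line search accepts $t=1$ in this ball.

Write $f_k=f(x_k)$, and suppose that $x_0,\dots,x_l\in\mathbf B(\bar x,\delta)$. If $1\le k\le l$ and $f_k>0$, then concavity, (2.1) and Lemma 1 give

$$f_k^{1-\theta}-f_{k+1}^{1-\theta}\ge(1-\theta)\frac{f_k-f_{k+1}}{f_k^\theta}\ge\frac{\|d_k\|^2}{K\|d_{k-1}\|}.$$

Hence $2\|d_k\|\le\|d_{k-1}\|+K(f_k^{1-\theta}-f_{k+1}^{1-\theta})$. This is also true if $f_k=0$, since then $d_k=0$. Summing, we get

$$\sum_{k=0}^l\|d_k\|\le2\sqrt{2\overline vf_0}+Kf_0^{1-\theta}.$$

The right side tends to zero as $x_0\to\bar x$, and $\mathrm d(x_k,x_{k+1})\le K\|d_k\|$. By induction, for $x_0$ close to $\bar x$ the sequence stays in the ball and has finite length. Its limit $x^*$ lies in $S$ by (3.1).

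Now let $p<2$ and assume the error bound at $x^*$. For large $k$ there is $w_k$ with $R_{x_k}w_k\in S$ and $\|w_k\|\le Kr(x_k)$. By (2.2),

$$h_{x_k,v_k}(d_k)\le h_{x_k,v_k}(w_k)\le Kr(x_k)^2.$$

So $\|d_k\|\le Kr(x_k)$, and $r(x_{k+1})\le Kr(x_k)^{2/p}$ by Lemma 1(i). For large $k$ it follows that

$$\mathrm d(x_{k+1},x^*)\le K\sum_{j>k}r(x_j)\le Kr(x_k)^{2/p}\le K\mathrm d(x_k,x^*)^{2/p}.\qquad∎$$

### 3.2 Global Convergence

**Theorem 2** *Let an R-GLPA sequence have a cluster point $\bar x$. Suppose that $\bar x\in S$, or that (3.1) holds for some $\kappa>0$ and all $k$. Then $\bar x\in S$, the sequence converges to $\bar x$, and Theorem 1 applies to its tail.*

*Proof* Put $\Gamma_k=f(x_k)-h_{x_k,v_k}(d_k)$. For $x_k\in\mathbf B(\bar x,1)$ and $t\in[0,1]$, convexity of $m_{x_k}$, (2.1) and (2.2) give

$$f(R_{x_k}(td_k))\le f(x_k)-t(1-2\overline vKt)\Gamma_k .$$

For these $k$, the stepsizes $t_k$ are therefore bounded away from zero, and $\|d_k\|^2\le K(f(x_k)-f(x_{k+1}))$. The values $f(x_k)$ are nonincreasing and nonnegative, so $d_k\to0$ along a subsequence converging to $\bar x$. Thus (3.1) implies $\bar x\in S$. In either case some iterate enters the neighborhood given by Theorem 1. ∎

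## 4 The NIEP

From now on $C=\mathbb R_+^{n\times n}$, the spectrum is realizable, and the model is (1.4) unless stated otherwise. We give $\mathbb C^{n\times n}$ the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$ and $M$ the induced product metric. Write $[X,Y]=XY-YX$, $s_k=\sum_i\lambda_i^k\in\mathbb R$, and $\operatorname{res}(A)=\mathrm d(A,C)$. The projection $\Pi(A)$ onto $C$ has the entries $\max\{\operatorname{Re}A_{ij},0\}$. Let $\mathcal X$ be the set of complex matrices with the given spectrum, that is,

$$\mathcal X=\{A\in\mathbb C^{n\times n}:\ \operatorname{tr}A^k=s_k,\ k=1,\dots,n\}.$$

The next lemma does not use realizability.

**Lemma 2** (i) *$F(M)=\mathcal X$, and the preimage of each connected subset of $\mathcal X$ is connected.*

(ii) *If the $\lambda_i$ are distinct, then $F$ is a submersion onto the manifold $\mathcal X$. If they are also real, the map (1.2) is a submersion onto $\mathcal X\cap\mathbb R^{n\times n}$.*

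*Proof* (i) Surjectivity is Schur's theorem. Under a closed continuous surjection with connected fibers, preimages of connected sets are connected. The map $F$ is closed because $\|F(U,V)\|^2=\|\Lambda\|^2+\|V\|^2$ makes it proper.

The fiber over $A$ can be identified with the compact set $\{U:U^*AU\in\Lambda+\mathcal V\}$. Taking the first column maps this set onto the unit sphere of the complex space $\ker(A-\lambda_1I)$, which is connected. The fibers of this map are sets of the same kind in order $n-1$. Induction on $n$, starting from a circle, shows that the fibers of $F$ are connected.

(ii) Here $\mathcal X$ is one similarity class, with tangent space $\{[X,A]:X\in\mathbb C^{n\times n}\}$ at $A$. Put $T=\Lambda+V$. The image of $\mathrm DF(U,V)$ consists of the matrices $U([X,T]+W)U^*$ with $X$ skew-Hermitian and $W\in\mathcal V$. Every matrix is a skew-Hermitian matrix plus an upper triangular matrix $B$, and $[B,T]\in\mathcal V$. Hence the image is the whole tangent space. The real case is the same. ∎

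### 4.1 Sublevel Sets of the Residual

**Proposition 1** *For every realizable spectrum and every $\alpha>0$, the set $\{x\in M:r(x)<\alpha\}$ in the unitary model is path connected.*

*Proof* The set is open, so by Lemma 2(i) it suffices to prove that $\mathcal X_\alpha:=\{A\in\mathcal X:\operatorname{res}(A)<\alpha\}$ is connected. Algebraic sets are locally connected, so the components of $\mathcal X_\alpha$ are open and closed in $\mathcal X_\alpha$. Let $\Omega$ be one of them.

Call $A$ *cyclic* if the rows $e_1^TA^k$, $0\le k<n$, are linearly independent. Their determinant, composed with $F$, is real-analytic on the connected manifold $M$. It is nonzero over the companion matrix. Hence cyclic matrices are dense in $\mathcal X$.

**Claim 1.** $\inf_\Omega\operatorname{res}=0$.

Let $A\in\Omega$ be cyclic. Consider the following polynomial in the entries of a matrix $P$:

$$J(P):=\det\big(\operatorname{tr}(A^k[e_je_j^T,P])\big)_{1\le k\le n-1,\ 2\le j\le n}.$$

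At $P=\sum_{j\ge2}e_je_1^T$ the entries of this determinant are $(A^k)_{1j}$, so $J(P)\ne0$ there. We can therefore choose a real entrywise positive $P$, arbitrarily close to $\Pi(A)$, with $J(P)\ne0$ and $\|A-P\|<\alpha$.

Write $A-P=\tau I+N_0$ with $\operatorname{tr}N_0=0$. For $\zeta\in\mathbb C$ and an invertible complex matrix $\Delta=\operatorname{diag}(1,\delta_2,\dots,\delta_n)$, put

$$B(\Delta,\zeta):=\Delta P\Delta^{-1}+\tau I+\zeta N_0 .$$

Its trace is always $s_1$. So it belongs to $\mathcal X$ exactly when

$$\operatorname{tr}B(\Delta,\zeta)^{k+1}=s_{k+1},\qquad k=1,\dots,n-1.\tag{4.1}$$

These equations hold at $(I,1)$, where their Jacobian determinant in $(\delta_2,\dots,\delta_n)$ is $n!\,J(P)\ne0$. They define a holomorphic germ $\Delta(\zeta)$ near $\zeta=1$.

Since (4.1) is rational, each $\delta_j(\zeta)$ is a nonzero algebraic function. Outside a finite subset of $\mathbb C$, these functions continue analytically along every path, with finite nonzero values, and (4.1) persists. Continue them along a path in the closed unit disc from $1$ to a point arbitrarily near $0$, avoiding that finite set after the start.

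Along the path write $\Delta=\Theta|\Delta|$, with $\Theta$ diagonal unitary and $|\Delta|$ positive diagonal. Then

$$\Theta^*B\Theta=|\Delta|P|\Delta|^{-1}+\Theta^*(\tau I+\zeta N_0)\Theta$$

is a path in $\mathcal X$ starting at $A$. The first summand is nonnegative, so

$$\operatorname{res}(\Theta^*B\Theta)^2\le n|\tau|^2+|\zeta|^2\|N_0\|^2\le\|A-P\|^2<\alpha^2 .$$

The path thus stays in $\Omega$, and $\inf_\Omega\operatorname{res}\le\sqrt n|\tau|$. Letting $P\to\Pi(A)$ gives

$$\inf_\Omega\operatorname{res}\le n^{-1/2}\,|\operatorname{tr}(A-\Pi(A))| .$$

As $\operatorname{tr}A=s_1\ge0$, the trace on the right equals $\sum_i\min\{\operatorname{Re}A_{ii},0\}$, and at most $n-1$ of these terms are nonzero. By the Cauchy–Schwarz inequality, $\inf_\Omega\operatorname{res}\le\sqrt{1-1/n}\,\operatorname{res}(A)$. Taking the infimum over the cyclic $A\in\Omega$ proves Claim 1.

Let $\mathcal Y_i$ be the set of $A\in\mathcal X_\alpha$ whose off-diagonal entries in row $i$ are real and nonnegative. We shall use the following row correction. Suppose that the off-diagonal part of the first row of $A$ is $(b+e)^T$, where $b\in\mathbb R_+^{n-1}\setminus\{0\}$ and $\|e\|\le\|b\|/2$. Put $G_t=1\oplus(I+t\,be^T/\|b\|^2)$. The corresponding part of $G_1AG_1^{-1}$ is $b^T$, this matrix is cyclic if $A$ is, and

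$$\|G_tAG_t^{-1}-A\|\le4\|A\|\,\|e\|/\|b\|\qquad(0\le t\le1).\tag{4.2}$$

**Claim 2.** $\Omega$ meets some $\mathcal Y_i$.

By Claim 1 there is a sequence in $\Omega$ whose residuals tend to zero. A cluster point of it is a nonnegative matrix in $\Omega$, and then we are done.

Otherwise its members $A$ tend to infinity. The diagonal of $\Pi(A)$ is nonnegative with bounded sum, and so it is bounded. Hence, far enough along the sequence, some row of $\Pi(A)$ has an off-diagonal part $b^T$ with $\|b\|\ge\|A\|/(2\sqrt n)$. Apply the correction to that row, noting that $\|e\|\le\operatorname{res}(A)$. By (4.2), the residual along the resulting path is at most $(1+8\sqrt n)\operatorname{res}(A)$, which is eventually less than $\alpha$. This proves Claim 2.

**Claim 3.** Each $\mathcal Y_i$ lies in a single component of $\mathcal X_\alpha$.

By permutation symmetry we may take $i=1$. Write $A\in\mathcal Y_1$ as

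$$A=\begin{pmatrix}a&b^T\\y&A'\end{pmatrix},\qquad b\ge0 .$$

If $b=0$, shrink $y$ to zero and then increase $b$. This preserves the spectrum and does not increase the residual. So we may assume $b\ne0$. Now approximate $A$ by cyclic matrices in $\mathcal X$ and restore $b$ by the row correction. Since components are open, we may also assume that $A$ is cyclic. This means that $(b,A')$ is *observable*: the rows $b^T(A')^k$, $0\le k\le n-2$, are independent.

We use the classical pole assignment argument. One has

$$\det(zI-A)=(z-a)\det(zI-A')-b^T\operatorname{adj}(zI-A')\,y .$$

For an observable pair, the linear map $y\mapsto b^T\operatorname{adj}(zI-A')y$ is injective, as the expansion of $(zI-A')^{-1}$ at infinity shows. It is therefore a bijection onto the polynomials of degree at most $n-2$. Consequently each observable pair has a unique completion $A(b,A')\in\mathcal X$, with $a=s_1-\operatorname{tr}A'$ and $y=y(b,A')$ continuous. By uniqueness, $y(tb,A')=y(b,A')/t$. For $b\ge0$ and $t\ge1$ we get

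$$\operatorname{res}(A(tb,A'))^2=\psi(A')+t^{-2}\,\mathrm d^2\big(y(b,A'),\mathbb R^{n-1}_+\big),\tag{4.3}$$

where $\psi(A'):=\mathrm d^2(s_1-\operatorname{tr}A',\mathbb R_+)+\mathrm d^2(A',\mathbb R_+^{(n-1)\times(n-1)})$ is convex.

Let $\mathcal P$ be the set of observable pairs with $b\ge0$ and $\psi(A')<\alpha^2$. It is open in the convex set $(\mathbb R_+^{n-1}\setminus\{0\})\times\{\psi<\alpha^2\}$. Its fiber over each $b$ is a nonempty open convex set with the zeros of a nonzero complex polynomial removed, and so is nonempty and connected. The projection to $b$ is open. Hence $\mathcal P$ is connected, and therefore path connected.

Given two pairs in $\mathcal P$ whose completions lie in $\mathcal Y_1$, join them by a path in $\mathcal P$. By compactness, (4.3) is less than $\alpha^2$ along the whole path for some large $t$. At the two ends, passing from $1$ to $t$ does not increase the residual. This proves Claim 3.

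A nonnegative realization of the spectrum belongs to every $\mathcal Y_i$. By Claim 3, all the $\mathcal Y_i$ lie in one component. By Claim 2, that component is $\Omega$. ∎

**Remark 1** Claim 1 uses only that $s_1$ is real and nonnegative. Thus $\inf r=0$ even for nonrealizable lists with this property, and a small residual alone certifies nothing. For this reason the algorithm below also monitors $\|V\|$.

### 4.2 Critical Points of the Smoothed Residual

For $\mu>0$ define

$$h_\mu(A):=\min\Big\{\frac12\|A-P\|^2-\mu\sum_{i,j}\log P_{ij}\ :\ P\in\mathbb R^{n\times n},\ P_{ij}>0\Big\}.\tag{4.4}$$

The minimizer is $P_{ij}=\frac12\big(\operatorname{Re}A_{ij}+\sqrt{(\operatorname{Re}A_{ij})^2+4\mu}\big)$, a standard smoothing of the positive part; see Chen and Harker [4]. Put

$$\Lambda_\mu:=\Lambda+\mu\operatorname{diag}(1,\dots,n),\qquad\phi_\mu(U,V):=h_\mu\big(U(\Lambda_\mu+V)U^*\big).$$

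The function $\phi_\mu$ is smooth, and $\phi_\mu\to\frac12r^2$ uniformly on compact sets as $\mu\to0$. Call $\mu>0$ *admissible* if the diagonal entries of $\Lambda_\mu$ are distinct. This excludes only finitely many values.

**Proposition 2** *If $\mu$ is admissible, the Hessian of $\phi_\mu$ has a negative eigenvalue at every critical point.*

*Proof* Suppose that $(U,V)$ is a critical point with positive semidefinite Hessian. Let $A=U(\Lambda_\mu+V)U^*$, let $P$ be the minimizer in (4.4), and put $N=A-P$. Then

$$P_{ij}\operatorname{Re}N_{ij}=-\mu\quad\text{for all }i,j.\tag{4.5}$$

Let $X\in\mathbb C^{n\times n}$ and $W\in\mathbb R^{n\times n}$. By Lemma 2(ii) for $\Lambda_\mu$, the curve $A(t)=e^{tX}Ae^{-tX}$ lifts locally to a smooth curve through $(U,V)$. So $h_\mu(A(t))$ has zero first derivative and nonnegative second derivative at $t=0$. The same holds for the objective of (4.4) evaluated at $(A(t),P+tW)$, since it majorizes $h_\mu(A(t))$ with equality at $t=0$.

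The first derivative gives $\operatorname{Re}\operatorname{tr}(N^*[X,A])=0$ for all $X$, that is, $[A,N^*]=0$. The second gives

$$Q(X,W):=\operatorname{Re}\beta(X,X)+\|[X,A]-W\|^2+\mu\sum_{i,j}\frac{W_{ij}^2}{P_{ij}^2}\ge0,\tag{4.6}$$

where $\beta(X,Y):=\operatorname{tr}(N^*[X,[Y,A]])$. The form $\beta$ is complex bilinear. It is symmetric by the Jacobi identity and $[A,N^*]=0$.

We first find a nonscalar complex matrix $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ and a matrix $Y$ with

$$[\Delta,P]=[Y,A].\tag{4.7}$$

For given $\Delta$, such a $Y$ exists exactly when $\operatorname{tr}(B[\Delta,P])=\operatorname{tr}(\Delta[P,B])$ vanishes for every $B$ commuting with $A$. These $B$ form a space of dimension $n$. It contains $I$ and $N^*$, which are independent by (4.5).

The condition for $B=I$ is trivial. So is the condition for $B=N^*$. Indeed, $[P,N^*]=-[N,N^*]$ is Hermitian, and by (4.5) each of its diagonal entries has real part $-n\mu+n\mu=0$. At most $n-2$ linear conditions on $\Delta$ remain, so a nonscalar solution exists.

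Put $Z=[\Delta,P]$, $E=[\Delta,N]$ and $\nu=\mu\sum_{i,j}|\delta_i-\delta_j|^2>0$. Then

$$[\Delta,A]=Z+E,\qquad\langle E,Z\rangle=-\nu,\qquad\mu\sum_{i,j}|Z_{ij}|^2/P_{ij}^2=\nu,$$

where the second identity follows from (4.5). For $t>0$ let $X_1=2Y-\Delta$ and $X_2=(1+t)\bar\Delta$, the bar denoting entrywise conjugation. By (4.7), and since $P$ is real,

$$[X_1,A]=Z-E,\qquad[X_2,A]-\bar Z=[\bar\Delta,N+tA].$$

The last matrix has the same norm as $[\Delta,N+tA]=E+t(Z+E)$. Moreover,

$$\operatorname{Re}\beta(X_2,X_1)=(1+t)\langle E,Z-E\rangle=-(1+t)(\nu+\|E\|^2).$$

The matrices $Z+\bar Z$ and $\mathrm i(Z-\bar Z)$ are real. By (4.6) and the parallelogram law,

$$\begin{aligned}0&\le\tfrac12Q(X_1+X_2,\,Z+\bar Z)+\tfrac12Q\big(\mathrm i(X_1-X_2),\,\mathrm i(Z-\bar Z)\big)\\
&=2\operatorname{Re}\beta(X_2,X_1)+\|[X_1,A]-Z\|^2+\|[X_2,A]-\bar Z\|^2+2\nu\\
&=-2(1+t)(\nu+\|E\|^2)+\|E\|^2+\|E+t(Z+E)\|^2+2\nu\\
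&=-4t\nu+t^2\|Z+E\|^2 .\end{aligned}$$

This is false for small $t>0$. ∎

### 4.3 The Error Bound for Generic Spectra

**Proposition 3** *There are nonzero real polynomials $g$ and $g_0$, depending only on $n$, with the following property. If*

$$g(s_1,\dots,s_n)\ne0,\qquad\text{or}\qquad s_1=0\ \text{ and }\ g_0(s_2,\dots,s_n)\ne0,\tag{4.8}$$

*then the error bound holds at every solution of the unitary model. If the eigenvalues are also real, it holds at every solution of the real model.*

*Proof* Let $T(A)=(\operatorname{tr}A^k)_{k=1}^n$. For a set $\mathcal J$ of positions, let $\mathbb R^{\mathcal J}$ be the space of real matrices supported on $\mathcal J$. The critical values of $T:\mathbb R^{\mathcal J}\to\mathbb R^n$ form a semialgebraic set, which is null by Sard's theorem. So they lie in the zero set of a nonzero polynomial. Let $g$ be the product of these finitely many polynomials and the discriminant of the spectrum. Define $g_0$ in the same way on $\{s_1=0\}$, using $(\operatorname{tr}A^k)_{k=2}^n$ and sets of off-diagonal positions.

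Assume that $g(s)\ne0$, where $s=(s_1,\dots,s_n)$. Let $x^*\in S$, and let $\mathcal J$ be the support of $F(x^*)$. Then $\mathrm DT(F(x^*))$ maps $\mathbb R^{\mathcal J}$ onto $\mathbb R^n$. For $x$ near $x^*$, the matrix $P=\Pi(F(x))$ satisfies $\|T(P)-s\|\le Kr(x)$. The implicit function theorem gives $W\in\mathbb R^{\mathcal J}$ with $T(P+W)=s$ and $\|W\|\le Kr(x)$.

The entries of $P$ on $\mathcal J$ are bounded away from zero, so $P+W$ is nonnegative. By Lemma 2(ii) there is $x'$ with $F(x')=P+W$ and

$$\mathrm d(x,x')\le K\|F(x)-P-W\|\le Kr(x).$$

This is the error bound.

In the second case of (4.8), $F(x^*)$ has zero diagonal and $\operatorname{tr}P\le\sqrt n\,r(x)$. Replace the diagonal of $P$ by zero and argue as before with $(\operatorname{tr}A^k)_{k=2}^n$. ∎

**Remark 2** We call a spectrum *generic* if it satisfies (4.8). Nonnegative companion matrices show that the realizable vectors $s$ have nonempty interior both in $\mathbb R^n$ and in $\{s_1=0\}$. In each of these spaces, (4.8) excludes only a null set. If $s_1=0$, every matrix in the set appearing in (H3) has trace at most zero, so (H3) fails at every solution. The surjectivity used in the proof is a form of the non-symmetric strong spectral property of Fallat, Hall, Lin and Shader [6].

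### 4.4 The Algorithm and the Main Theorems

Our first main theorem concerns the algorithms of [9] as they stand. It contains [9, Theorems 3 and 4].

**Theorem 3** *Consider either model, let $1<p\le2$, and let $F(\bar x)\in\mathbb R^{n\times n}_+$.*

(i) *For each $\delta>0$, every R-LPA sequence started close enough to $\bar x$ stays in $\mathbf B(\bar x,\delta)$ and converges to a solution.*

(ii) *Every R-GLPA sequence having $\bar x$ as a cluster point converges to $\bar x$.*

(iii) *If $p<2$ and the error bound holds at $\bar x$, the rate in (i) and (ii) is $2/p$. In the real model the error bound holds under (H3), and also for generic real spectra. In the unitary model it holds for all generic spectra.*

*Proof* Apply Theorems 1 and 2 and Proposition 3. The error bound at $\bar x$ also holds at all nearby solutions. It follows from (H3) by Robinson's stability theorem [14, Theorem 1], applied in a chart. ∎

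We now define the two safeguards. For $y=(U,V)$ write $V(y)=V$. A sequence in $M$ has no cluster point exactly when $\|V\|\to\infty$ along it, and we then say that it tends to infinity. Fix arbitrary $\kappa,\eta,\ell>0$, and put $L_0:=\sqrt n\max_i|\lambda_i|$.

**Smoothed descent from $x$.** Choose any admissible $\mu$, however small, and put $y_0=x$. At $y_j$, let $g_j$ be the gradient of $\phi_\mu$. Let $u_j$ be a unit eigenvector for the least eigenvalue $\chi_j$ of its Hessian, with $\langle g_j,u_j\rangle\le0$, and put $\omega_j=\max\{0,-\chi_j\}$. Set

$$y_{j+1}=\exp_{y_j}(-t^2g_j+t\omega_ju_j),$$

where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $\phi_\mu$ decreases by at least $\frac14t^2(\|g_j\|^2+\omega_j^3)$. This is a curvilinear search of the type studied by Moré and Sorensen [10].

**Walk from $x$.** Put $y_0=x$. Draw $y'$ from $\mathbf B(y_j,\ell)$, uniformly with respect to Riemannian volume. If $r(y')<(1+\eta)r(x)$, set $y_{j+1}=y'$ with probability

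$$\min\{1,\exp(\|V(y_j)\|^2-\|V(y')\|^2)\}.$$

In all other cases set $y_{j+1}=y_j$.

**Lemma 3** (i) *The smoothed descent is well defined and, if never stopped, has no cluster point.*

(ii) *If $r(x)>0$, the walk from $x$ almost surely reaches a point $y$ with*

$$r(y)<r(x)/2\quad\text{and}\quad\|V(y)\|<L_0+1.\tag{4.9}$$

*Proof* (i) For $y_j$ in a fixed compact set and $0<t\le1$, Taylor's formula gives

$$\phi_\mu\big(\exp_{y_j}(-t^2g_j+t\omega_ju_j)\big)\le\phi_\mu(y_j)-t^2\big(\|g_j\|^2+\tfrac12\omega_j^3\big)+Kt^3 .$$

By Proposition 2 and continuity, $\|g_j\|^2+\omega_j^3$ is bounded away from zero on that set. So the search ends with $t$ bounded away from zero, and each step from that set decreases $\phi_\mu$ by at least a fixed positive amount. If there were a cluster point, the decreasing sequence $\phi_\mu(y_j)$ would converge, which is a contradiction.

(ii) Take a nonnegative realization in Frobenius normal form and delete its off-diagonal blocks. Conjugate each irreducible block by the diagonal matrix of its Perron vector. The result is a nonnegative realization with all row sums at most $\max_i|\lambda_i|$, and hence with norm at most $L_0$. Thus (4.9) defines a nonempty open subset of $\Omega:=\{r<(1+\eta)r(x)\}$.

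All balls of radius $\ell$ in the homogeneous space $M$ have the same volume, so the proposal is symmetric. The walk is therefore the Metropolis chain for the probability measure $\pi$ on $\Omega$ with density proportional to $e^{-\|V\|^2}$. Accepted moves have positive density between any two points of $\Omega$ at distance less than $\ell$.

By Proposition 1, any two points of $\Omega$ are joined by a finite chain in $\Omega$ with consecutive distances less than $\ell/3$. Passing through small balls around the points of such a chain, the walk reaches any set of positive $\pi$-measure with positive probability, from any starting point. So it is $\pi$-irreducible. A $\pi$-irreducible Metropolis chain is Harris recurrent [16, Corollary 2]: from every starting point, it visits each set of positive $\pi$-measure with probability one. ∎

**Algorithm 2 (safeguarded R-GLPA)** *Given $x_0\in M$ and $L\in[L_0+2,+\infty]$, set $k=0$.*

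Step 1. *If $r(x_k)=0$, stop. If $\|V(x_k)\|>L$, go to Step 4.*

Step 2. *Compute $d_k$ as in Algorithm 1. If $\|d_k\|\ge\kappa r(x_k)^2$, obtain $x_{k+1}$ by the line search of Algorithm 1 and go to Step 5.*

Step 3. *Run the smoothed descent from $x_k$ until $r(y_j)\le r(x_k)/2$ or $\|V(y_j)\|>L$. If the first inequality holds, set $x_{k+1}=y_j$ and go to Step 5.*

Step 4. *Run the walk from $x=x_k$ until $y_j$ satisfies (4.9), and set $x_{k+1}=y_j$.*

Step 5. *Increase $k$ by one and return to Step 1.*

**Theorem 4** *Let the spectrum be realizable, let $1<p\le2$, and run Algorithm 2 in the unitary model from any $x_0\in M$.*

(i) *If $L=+\infty$, no random step is taken. Either $\{x_k\}$ converges to a solution, or the iterates tend to infinity. In the latter case the iterates are the $x_k$, or the $y_j$ of a call of Step 3 that never ends.*

(ii) *If $L<+\infty$, then with probability one every call of Steps 3 and 4 ends, and $\{x_k\}$ converges to a point $x^*$ such that $F(x^*)$ is a nonnegative matrix with the given spectrum.*

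(iii) *In the convergent cases of (i) and (ii), all but finitely many iterations are R-LPA steps. If $p<2$ and the error bound holds at the limit, the rate is $2/p$. In particular, this is so for $p<2$ and every generic spectrum.*

*Proof* We may assume that the algorithm does not stop. The residuals $r(x_k)$ are nonincreasing, and they are at least halved whenever Step 3 or Step 4 supplies the next iterate.

(i) A call of Step 3 that never ends tends to infinity by Lemma 3(i). Suppose that all calls end and that $\{x_k\}$ has a cluster point $\bar x$. If there were infinitely many calls, then $r(\bar x)=0$, and some $x_k$ would enter the neighborhood of $\bar x$ given by Theorem 1. By (3.1), the test in Step 2 would succeed from then on, a contradiction. So the tail of $\{x_k\}$ is an R-GLPA sequence satisfying (3.1). By Theorem 2 it converges to $\bar x\in S$.

(ii) By Lemma 3, every call of Step 3 ends, and almost surely each of the countably many calls of Step 4 ends. Consider a run on which this happens.

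Suppose that Step 4 is called infinitely often. Its outputs then have a cluster point $\bar x$ with $r(\bar x)=0$ and $\|V(\bar x)\|\le L_0+1$. Apply Theorem 1 at $\bar x$ with $\delta=1$. From some output on, all iterates satisfy (3.1) and $\|V(x_k)\|<L_0+2\le L$. So Step 4 is not called again, a contradiction.

After the last call of Step 4, we have $\|V(x_k)\|\le L$, and the iterates are those of a run with $L=+\infty$. By (i) they converge to a solution.

(iii) In both cases Theorem 2 applies to the tail. The assertions follow from Theorem 1 and Proposition 3. ∎

**Remark 3** Theorem 4 does not bound the cost of the safeguards, and the walk may be very slow. Deciding realizability is NP-hard [3]. Almost sure convergence alone could also be obtained from Theorem 1 by unrestricted random restarts. What Propositions 1 and 2 add is that local moves suffice. Step 3 is a descent method for an arbitrarily small perturbation of $\frac12r^2$ on compact sets, and Step 4 works for arbitrarily small $\ell$ and $\eta$.

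## 5 An Illustrative Example

The following example shows that (H2) cannot be dropped for the unmodified R-GLPA, even for almost every initial point.

**Example 1** Take the real model with $\Lambda_{\mathbb R}=\operatorname{diag}(2,-1)$. This spectrum is realized by the positive matrix $\frac12\begin{pmatrix}1&3\\3&1\end{pmatrix}$. Let $1<p\le2$ and $v_k\equiv v\ge3$.

Let $U$ be the rotation by $\vartheta$, and let $w=V_{12}$. To first order at $(I,0)$, we have $F_{12}=3\vartheta+w$ and $F_{21}=3\vartheta$. So $z=(F_{12},F_{21})^T$ is a local coordinate. The trace and the determinant give

$$F_{22}=a(z)=-1+z_1z_2/3+O(\|z\|^4),\qquad F_{11}=1-a(z).$$

Let $G(z)$ be the matrix of the metric $2\,\mathrm d\vartheta^2+\mathrm dw^2$ in this coordinate, and put

$$G:=G(0)=\begin{pmatrix}1&-1\\-1&11/9\end{pmatrix},\qquad H:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For small $z$ and $d$ with $z+d<0$ entrywise, the optimality condition of the convex subproblem is

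$$(\|z+d\|^2+\tilde a^2)^{(p-2)/2}\big(z+d+\tilde a\nabla a(z)\big)+v^{-1}G(z)d=0,\qquad\tilde a:=a(z)+\nabla a(z)^Td .$$

By the implicit function theorem, this equation has a solution with

$$z+d=Tz+O(\|z\|^2),\qquad T:=(vI+G)^{-1}\big(G+\tfrac v3H\big).$$

The first factor of $T$ is entrywise positive. The second is nonnegative with positive diagonal. Hence $T$ is entrywise positive, and for small $z<0$ we do have $z+d<0$. So $d$ is the step computed by the algorithm.

Since $-(vI+G)\prec G+\frac v3H\prec vI+G$, the matrix $T$ is a strict contraction in the norm defined by $vI+G$. For any stepsize $t\in(0,1]$, the next iterate has the coordinate

$$(1-t)z+t\big(Tz+O(\|z\|^2)\big).$$

The intersection of $\{z<0\}$ with a small ball in that norm is therefore an invariant open set, and $r\ge\frac12$ on it. Every R-GLPA sequence started there is bounded, and none of its cluster points is a solution. From the same initial points, Algorithm 2 with finite $L$ converges to a solution almost surely.

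## 6 Conclusions

The convergence statements of [9] for the NIEP hold without the Robinson condition, and their rate holds under an error bound. In the unitary model, the residual has connected strict sublevel sets for every realizable spectrum, and its admissible smoothings have only strict saddles as critical points. With safeguards built on these facts, the algorithm converges to a solution almost surely from every initial point, at the rate $2/p$ when $1<p<2$ and the spectrum is generic.

We do not know whether analogues of Propositions 1 and 2 hold over the real field, or whether the divergent alternative in Theorem 4(i) occurs. We have not tested the safeguards numerically.
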